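\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\ee}{\mathrm e}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\begin{center}
{\large\bf The transition line of infinite FitzHugh-Nagumo ensembles\\
in the limit of strong multiplicative noise}

\medskip
(Claude. Autonomous unpublished manuscript)
\end{center}

\begin{abstract}
We analyze the infinite, globally coupled FitzHugh-Nagumo (FN) ensemble with additive noise of bounded strength $\beta$ and Stratonovich multiplicative noise $\alpha G(x)$, in the limit $\alpha\to\infty$. No moment closure is used. Let $J$ be the coupling, $-a$ the cubic coefficient and $bc/d$ the static gain of the recovery feedback, and let $0<J<bc/d$. For $G(x)=x$ we prove that the transition line is asymptotically
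\[
\beta_c=\frac{\pi^{3/2}J}{4\sqrt a\,\ln\alpha}.
\]
For $0\le\beta\le(1-\varepsilon)\beta_c$, the nonlinear Fokker-Planck equation has a periodic solution with amplitude of order $\alpha/\ln\alpha$ and an explicit limiting waveform. This holds even if the noiseless element is globally stable. For $\beta\ge(1+\varepsilon)\beta_c$, and also for strong purely additive noise, the mean field of every solution with enough moments ends within $o(1)$ of a constant. For $G(x)=x|x|^{s-1}$ with $1/2<s<2$, the same dichotomy is proved when $\beta/\beta_c$ stays away from zero. Here $\beta_c$ is a negative power of $\alpha$ for $s<1$ and a positive constant for $s>1$.
\end{abstract}

\section{INTRODUCTION}

The FitzHugh-Nagumo (FN) equations \cite{F,N} are the standard two-variable description of an excitable element. Globally coupled ensembles of noisy FN elements are a basic model of noise-induced collective oscillation. An infinite ensemble obeys a nonlinear Fokker-Planck equation (FPE), whose bifurcations have mostly been located by simulation or by closing the hierarchy of moments \cite{Zaks,H}.

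Hasegawa \cite{H} studied FN ensembles with multiplicative noise $\alpha G(x)$ and additive noise $\beta$ by the augmented moment method (AMM). Three points in that work motivate this paper. (1) In the closed equations, the oscillating (OSC) state survives stronger noise for $G(x)=x$ than for additive noise. (2) The boundary with the non-oscillating (NONOSC) state in the $\alpha$-$\beta$ plane, computed for one element, can extend to large $\alpha$. (3) The dependence of the bifurcation on the index $s$ in $G(x)=x|x|^{s-1}$ was left open. Since the AMM is a weak-noise approximation, it cannot decide whether a true oscillation survives strong noise.

In related models strong noise destroys order. The transitions in \cite{VPT,GO} are reentrant. So is the limit cycle induced by multiplicative noise that Kawai, Sailer, Schimansky-Geier and Van den Broeck found by a Gaussian closure and by simulation \cite{Kawai}.

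The rigorous results on the phases of FN ensembles that we know concern additive noise. Weak coupling gives a stable stationary state \cite{MQT}, and strong coupling concentrates the ensemble near a deterministic orbit \cite{QT}. Lu\c con and Poquet \cite{LP1,LP2} construct stable, nearly Gaussian periodic solutions when the local dynamics is slow compared with the noise and the coupling.

Here all coefficients of the element and the coupling are fixed, $\beta$ is bounded, and $\alpha\to\infty$. The distribution is then far from Gaussian. We have two aims: (i) to prove that, for $G(x)=x$, the infinite ensemble oscillates under arbitrarily strong multiplicative noise at every coupling $0<J<bc/d$, and (ii) to find how much additive noise suppresses the oscillation, and how this amount depends on $s$.

Section 2 describes the model, states the theorem and collects the estimates. The OSC and NONOSC states are treated in Sec.~3. Section 4 discusses the result and Sec.~5 concludes. The estimates for one element are proved in the appendices.

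\section{FN neuron ensembles}

\subsection{Description of the model}

For infinitely many elements, the model of \cite{H} becomes
\begin{align}
\dd x_t&=[f(x_t)+u_t]\,\dd t+\sigma(x_t)\circ\dd W_t,
& u_t&=Jm(t)-c\,y_t,\label{x}\\
\dd y_t&=(b\,x_t-d\,y_t+e)\,\dd t, & m(t)&=\E x_t,\label{y}
\end{align}
with
\[
f(x)=-ax^3+a_2x^2+(a_1-J)x+I,\qquad
\sigma(x)^2=\alpha^2|x|^{2s}+\beta^2 .
\]
The constants $a,b,c,d,J>0$ and $a_1,a_2,e,I\in\R$ are fixed. The single noise in \eqref{x} has the same generator $\frac12(\sigma\partial_x)^2$ as the two independent noises of \cite{H}. The FPE is
\[
\partial_tp=-\partial_x[(f+Jm-cy)p]-\partial_y[(bx-dy+e)p]
+\tfrac12\partial_x[\sigma\partial_x(\sigma p)] .
\]
We take $1/2<s<2$, or $s=0$, which is purely additive noise.

By a \emph{solution} we mean one with $V=\E(x^{32}+y^{32})<\infty$. Put $L=\alpha^{1/(2-s)}$. If $m$ is a prescribed continuous function, It\^o's formula and Young's inequality give
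\begin{equation}
V'\le-dV+C(L^{34}+|m|^{34/3}).\label{V}
\end{equation}
For $m=\E x$ the last term is absorbed by the cubic damping. Thus, for large $\alpha$, every solution eventually satisfies
\begin{equation}
V\le L^{36},\label{adm}
\end{equation}
and this bound is preserved, also under a prescribed $|m|\le L^2$. We assume \eqref{adm} in the proofs.

For $\beta>0$, the coordinate $\int\dd x/\sigma$ makes the noise additive and the drift locally Lipschitz. This gives strong solutions for prescribed $m$. It also gives the \emph{comparison principle}: with the same noise, a larger initial value and a larger input $u_t$ produce a larger $x_t$. By Girsanov's theorem and \eqref{V}, two prescribed fields give
$|\E x_t-\E\tilde x_t|^2\le C\int_0^t|m-\tilde m|^2$ on bounded intervals, with $C$ depending on $\alpha,\beta$. Picard iteration then solves \eqref{x}--\eqref{y} uniquely, and the solution depends continuously on the data when $V$ is bounded. For $s=1$ the drift is one-sided Lipschitz and $\sigma$ is Lipschitz. So the same holds for $\beta=0$, with continuous dependence on $\beta\ge0$.

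\subsection{Strong-noise equations}

The amplitude scale $K$ and the scale $\beta_*$ of additive noise are
\[
\begin{array}{c|ccc}
 & 1/2<s<1 & s=1 & 1<s<2\\ \hline
K & L & \alpha/\ln\alpha & \alpha^{1/s}\\
\beta_* & \alpha^{-2(1-s)/[(2-s)(2s-1)]} & 1/\ln\alpha & 1
\end{array}
\]
Put $\ell=(K/\alpha^2)^{1/(2s-1)}$, so that $\beta_*=\alpha\ell^s$.

\medskip\noindent
{\bf Standing assumption.} $\alpha\to\infty$ along a sequence, $\beta\ge0$ is bounded, and $\beta/\beta_*\to\theta\in[0,\infty]$. The value $\theta=0$ is allowed only for $s=1$. For $s=0$ we set $K=L$, $\ell=1$ and $\theta=\infty$.
\medskip

Define
\[
n=\frac12\sqrt{\frac{\pi}{a(2-s)}},\qquad
\kappa=\int_\R\frac{\dd z}{1+|z|^{2s}},\qquad
\omega=\kappa\,\theta^{1/s-2}v .
\]
The limiting mean response to an input $Kv$ will be $K\phi(v)$. We put $\phi=0$ if $\theta=\infty$. Otherwise
\begin{equation}
\phi(v)=A\tanh\omega\quad(s\le1),\qquad
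\phi(v)=\frac{2n\sinh\omega}
{\displaystyle\int_\R\frac{\cosh(2vS_\theta(z))}{\sqrt{|z|^{2s}+\theta^2}}\,\dd z}\quad(s>1).\label{phi}
\end{equation}
Here $S_\theta(z)=\int_0^z(|t|^{2s}+\theta^2)^{-1}\dd t$, and
\[
A=\frac n2\quad(s=1),\qquad
A=n\Big/\!\int_0^\infty z^{-s}\ee^{-az^{4-2s}/(2-s)}\dd z\quad(s<1).
\]
For $\theta=0$ we read $\phi(v)=A\operatorname{sgn}v$. The right- and left-continuous versions of $\phi$ are written $\phi^*$ and $\phi_*$.

The equation $J\phi'(0)=1$ determines the critical value
\begin{equation}
\theta_c=(JA\kappa)^{s/(2s-1)}\quad(s\le1),\qquad
\theta_c=\frac{2Jn\kappa}{\int_\R(1+|z|^{2s})^{-1/2}\dd z}\quad(s>1).\label{tc}
\end{equation}
We set $\beta_c=\theta_c\beta_*$. For $s=1$ this is the formula in the abstract.

Let $\theta<\theta_c$ and $J<bc/d$. By Lemma~\ref{static} below, $\phi(v)/v$ decreases strictly to zero. Hence $H(v)=J\phi(v)-v$ is positive on an interval $(0,v_0)$ and decreases strictly from $0$ to $-\infty$ on $[v_0,\infty)$. Put $Y_*=c^{-1}\sup_{v>0}H(v)>0$. For $Y<Y_*$ let
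\begin{equation}
M_+(Y)=\sup\{\mu:\ J\mu>cY,\ \phi(J\mu-cY)>\mu\}.\label{branch}
\end{equation}
Equivalently, $M_+(Y)=\phi(v_+)$ with $v_+=\sup\{v>0:H(v)>cY\}$. This function is nonincreasing and is continuous at $0$, where it equals $v_0/J$. It satisfies
\begin{equation}
bM_+(Y)-dY\ge(bc/J-d)Y_*>0.\label{speed}
\end{equation}

The \emph{limit cycle} $(\mathcal M,\mathcal Y)$ is defined as follows. During one half period $\mathcal Y$ rises from $-Y_*$ to $Y_*$, with
\[
\mathcal M=M_+(\mathcal Y),\qquad \mathcal Y'=b\mathcal M-d\mathcal Y,\qquad \mathcal Y(0)=0 .
\]
Both functions change sign under a shift by half of the period
\begin{equation}
T=2\int_{-Y_*}^{Y_*}\frac{\dd Y}{bM_+(Y)-dY}.\label{T}
\end{equation}

\begin{theorem}\label{main}
Under the standing assumption there are numbers $\varepsilon_\alpha\to0$ such that the following holds for large $\alpha$.

{\rm(i)} Let $s\ne0$, $\theta<\theta_c$ and $J<bc/d$. There is a solution whose law is periodic, with period $T_\alpha\to T$. It satisfies $\E y_t/K\to\mathcal Y(t)$ locally uniformly, and $m(t)/K\to\mathcal M(t)$ at all continuity points of $\mathcal M$.

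{\rm(ii)} Under the hypotheses of {\rm(i)}, take any solution that satisfies \eqref{adm} and starts in a sufficiently small weak neighborhood of this orbit. There are times $t_j\uparrow\infty$ with $t_{j+1}-t_j\le2T$ and
\[
\limsup_{j\to\infty}\Big[\sup_{0\le t\le2T}\Big|\frac{\E y_{t_j+t}}K-\mathcal Y(t)\Big|
+\int_0^{2T}\Big|\frac{m(t_j+t)}K-\mathcal M(t)\Big|\dd t\Big]\le\varepsilon_\alpha .
\]
The same holds for the solution started from $x=y=0$ by a suitable input pulse of duration $K^{-5/4}$ and $L^1$ norm $O(K^{-1/4})$.

{\rm(iii)} Let $s=0$ or $\theta>\theta_c$, with any $J>0$. There are bounded numbers $m_\alpha$ such that every solution satisfies
$\limsup_{t\to\infty}|m(t)-m_\alpha|\le\varepsilon_\alpha$.
\end{theorem}

The error in (iii) is absolute, while the amplitude in (i) is of order $K\to\infty$. Since the sequence $(\alpha,\beta)$ is arbitrary, the uniform statements in the abstract follow by passing to subsequences.

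Below, all statements concern large $\alpha$, and constants $C$ are independent of $\alpha$ and of the solution. The reflection $(x,y)\mapsto(-x,-y)$ only changes the signs of $a_2,e,I$, so each statement has a mirror image.

We give the proofs for $\beta>0$. If $s=1$ and $\beta=0$, replace $\beta$ by a positive number $o(\beta_*)$ so small that the solution under consideration changes by $o(1)$ in $L^4$ on $[0,\alpha]$. This transfers \eqref{apriori}, Lemma~\ref{limit}(a), Proposition~\ref{cycle} and the bound on the pulse to $\beta=0$. These are the only estimates used in the construction of the periodic solution.

\subsection{Properties of one element}

Consider the scalar diffusion
\begin{equation}
\dd\xi_t=[f(\xi_t)+u]\,\dd t+\sigma(\xi_t)\circ\dd W_t.\label{xi}
\end{equation}
For constant $u$, let $\mathcal L_u$ be its generator and $P_t$ its semigroup. Its reversible law has the density
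\begin{equation}
\nu_u=q_u/\sigma,\qquad(\ln q_u)'=2(f+u)/\sigma^2 .\label{nu}
\end{equation}
Thus $\nu_{u'}/\nu_u$ is proportional to $\ee^{2(u'-u)S}$, where $S(x)=\int_0^x\sigma^{-2}$. The mean $\Phi(u)=\nu_u(x)$ is therefore nondecreasing. We use it for $|u|\le L^2$ and continue it by constants outside this range.

Fix $c_0\in(0,1]$. Call $u$ \emph{regular} if $|u|\le L^2$ and, in the case $\theta=0$, also $|u|\ge c_0K$. Write $w=(1+|u|/K)^{1/3}$ and $\osc h=\sup h-\inf h$.

\begin{lemma}\label{static}
{\rm(a)} For regular $u$, $\nu_u(|x|)\le CKw$. Moreover $\Phi(Kv)/K\to\phi(v)$, for $v\ne0$ if $\theta=0$. If $\theta<\infty$, then $\phi(v)/v$ decreases strictly to $0$ on $v>0$.

{\rm(b)} For regular $|u|\le RK$, with constants depending on $R$,
\[
\nu_u(|x-\Phi(u)|)\ge K/C,\qquad
\nu_u\big(|x|\ \big|\ {\pm x}>B\ell\big)\le C_BK\quad(B\ge1).
\]
Also $q_u\le CK$, and $q_u(z)\ge K/C_\eta$ if $\eta\le\nu_u(x>z)\le1-\eta$. If $\theta>0$, then $\nu_u(\pm x>\ell)\ge1/C$.

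{\rm(c)} If $\theta>0$, then $\Phi(0)=O(1)$ and $\chi_\alpha:=\Phi'(0)\to\phi'(0)$. For all $u$,
$|\Phi(u)-\Phi(0)-\chi_\alpha u|\le Cu^2/K$.
\end{lemma}

\begin{lemma}\label{poisson}
Let $u$ be regular and let $k$ be nondecreasing with $|k(x)|\le K+|x|$. Define $\psi$ by
\begin{equation}
\sigma(z)\psi'(z)=2\Cov_{\nu_u}(k,1_{x>z})/q_u(z).\label{g}
\end{equation}
Then $\mathcal L_u\psi=\nu_u(k)-k$, $\ 0\le\sigma\psi'\le Cw$ and $\osc\psi\le Cw/K$. For bounded nondecreasing $h$,
\begin{equation}
\osc P_th\le\frac{Cw}{K^2t}\osc h,\qquad
\osc P_t\id\le\frac{Cw^2}{K^3t^2}.\label{relax}
\end{equation}
The constant $C$ does not depend on $c_0$, although the required size of $\alpha$ does.
\end{lemma}

Thus the noise creates a fast time scale $K^{-2}$. We use $\psi$ as a corrector, as in averaging theory \cite{PV}. For the true process, It\^o's formula gives
\begin{equation}
\dd\psi(x_t)=[\nu_u(k)-k(x_t)+(u_t-u)\psi'(x_t)]\dd t+(\sigma\psi')(x_t)\,\dd W_t .\label{ito}
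\end{equation}

\begin{lemma}\label{lln}
Let $\xi,\xi'$ solve \eqref{xi} with the same deterministic input $|u(t)|\le RK$, with independent noises and arbitrary initial points. Then $\E|\int_0^t(\xi-\xi')|=o(K)$, uniformly in the input, the initial points and $t\le1$.
\end{lemma}

We also need an elementary inequality. Let $\nu$ be an atomless law, $h$ a nondecreasing function, and $p=\nu(x>z)$. Then
\begin{equation}
\tfrac12\,\nu(|h-\nu(h)|)\,p(1-p)\le\Cov_\nu(h,1_{x>z})\le p(1-p)\osc h .\label{cov}
\end{equation}
The covariance is $p(1-p)$ times a difference of conditional means, which gives the upper bound. As a function of $p$ it is concave, vanishes at $0$ and $1$, and has maximum $\frac12\nu(|h-\nu(h)|)$. This gives the lower bound.

\subsection{Properties of the ensemble}

Write $M_\alpha=m/K$, $Y_\alpha=y/K$ and $\tau=K^{-5/4}$. Let $\mathcal F_t$ be the underlying filtration. We also allow \emph{clamped} solutions, in which $m$ is prescribed on $[0,\tau]$ and equals $\E x_t$ afterwards.

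\begin{lemma}\label{local}
There are $\tau_0,C_1>0$ with the following property. Suppose that $\tau\le\Delta\le\tau_0$, $1\le R\le L^{3/2}/K$ and $|M_\alpha|\le R$ on $[t_0,t_0+\Delta]$. Put $Q=R+|Y_\alpha(t_0)|$.

{\rm(a)} Outside an event of probability $CL^{-20}$,
\[
\int_{t_0}^{t_0+\Delta}|x_t|\dd t\le CKQ^{1/3}\Delta,\qquad
\sup_{[t_0,t_0+\Delta]}|Y_\alpha-Y_\alpha(t_0)|\le C_1Q\Delta .
\]

{\rm(b)} Let $\Delta=\tau$. Let $u$ be $\mathcal F_{t_0}$-measurable with $|u|\le CKQ$, and with $|u|\ge c_0K$ if $\theta=0$. Suppose that
$u\ge J\sup_{[t_0,t_0+\tau]}m-cy_{t_0}+cC_1KQ\tau$. Then for $\mathcal E\in\mathcal F_{t_0}$,
\[
\E[x_{t_0+\tau};\mathcal E]\le\E[\Phi(u)+CK^{-1/2}Q^{2/3};\mathcal E]+L^{-1}.
\]
\end{lemma}

\begin{proof}
By \eqref{adm}, $|y_{t_0}|\le L^{7/4}$ except with probability $L^{-20}$. Work on this event, conditionally on $\mathcal F_{t_0}$.

(a) Stop when $|Y_\alpha-Y_\alpha(t_0)|$ reaches $Q$. Until then $|u_t|\le\hat u:=(J+2c+1)KQ$, and $\pm\hat u$ are regular. Apply \eqref{ito} with $(u,k)=(\hat u,\max(x,0))$ and with $(-\hat u,\min(x,0))$. In both cases the term containing $\psi'$ has the favorable sign. Hence $\int|x|$ is at most $CQ^{1/3}(K\Delta+1/K)$ plus a martingale whose bracket is at most $CQ^{2/3}\Delta$.

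The martingale exceeds $KQ^{1/3}\Delta$ with probability at most $\exp(-K^2\Delta/C)\le L^{-20}$. This proves the first bound up to the stopping time, and \eqref{y} gives the second. If $C_1\tau_0<1$, the stopping time is not reached.

(b) Let $\xi$ solve \eqref{xi} from $x_{t_0}$ with the same noise. Outside the event in (a), $u_t\le u$ and hence $x\le\xi$. By \eqref{relax}, the conditional mean of $\xi_{t_0+\tau}$ is at most $\Phi(u)+CK^{-1/2}Q^{2/3}$. As in \eqref{V}, both $x$ and $\xi$ have $L^{32}$ norm at most $CL^{9/8}$. By H\"older's inequality the exceptional events contribute less than $L^{-1}$.
\end{proof}

Suppose that $|M_\alpha|\le R$ and $\|Y_\alpha\|_4\le R$ on $[t-\Delta,t]$. Use (b) and its mirror image with $u=\pm CKQ$, and insert (a) in \eqref{y}. H\"older's inequality again controls the exceptional event, and we get
\begin{equation}
|\E x_t|\le CKR^{2/3},\qquad
\|Y_\alpha(t)\|_4\le\ee^{-d\Delta}\|Y_\alpha(t-\Delta)\|_4+CR^{1/3}\Delta .\label{apriori}
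\end{equation}
The powers of $R$ are sublinear. So there is a constant $R_0$ such that any bound $\max(|M_\alpha|,\|Y_\alpha\|_4)\le R$ on $[0,\tau]$, with fixed $R\ge R_0$, persists for all time. Taking $R$ just above the upper limit of this maximum, which is at most $L^{9/8}/K$, shows that every solution satisfies
\begin{equation}
\limsup_{t\to\infty}\max(|M_\alpha|,\|Y_\alpha\|_4)\le R_0.\label{absorb}
\end{equation}

Now consider a sequence of solutions with $\max(|M_\alpha|,\|Y_\alpha\|_4)\le R$, for fixed $R$. They are defined on $[0,\infty)$, or on intervals exhausting $\R$. We use the relaxed limits of Barles and Perthame \cite{BP},
\[
M^*(t)=\limsup_{\alpha\to\infty,\ t'\to t}M_\alpha(t'),\qquad
M_*(t)=\liminf_{\alpha\to\infty,\ t'\to t}M_\alpha(t').
\]

\begin{lemma}\label{limit}
{\rm(a)} Along a subsequence, $Y_\alpha$ converges in law, locally uniformly in time, to a process $Y$ with locally Lipschitz paths. For $t\ge t'$,
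$\Var Y(t)\le\ee^{-2d(t-t')}\Var Y(t')$.

If $Y$ is deterministic, the following also hold along this subsequence.

{\rm(b)} At interior times, $\phi_*(JM_*-cY)\le M_*\le M^*\le\phi^*(JM^*-cY)$. Almost everywhere, $bM_*\le Y'+dY\le bM^*$.

{\rm(c)} Suppose that $\phi_*(J\mu-cY)>\mu$ on $[t_0,t_1]$ and that $M_\alpha\ge\mu$ on $[t_0,t_0+\tau]$. Then $M_\alpha\ge\mu$ on $[t_0,t_1]$ for large $\alpha$.
\end{lemma}

\begin{proof}
(a) Lemma~\ref{local}(a), applied on grids of arbitrarily small fixed mesh, gives tightness and the Lipschitz property. Take an independent copy $(\tilde x,\tilde Y_\alpha)$ and put $D_\alpha=Y_\alpha-\tilde Y_\alpha$. Fix rational numbers $\zeta$ and $t_0<t_1\le t_0+1$. Start $\xi,\tilde\xi$ at $t_0$ from $x,\tilde x$, with their respective noises and the common input $K(JM_\alpha-c\zeta)$. On the event that $Y_\alpha>\zeta>\tilde Y_\alpha$ throughout $[t_0,t_1]$, comparison gives
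\[
D_\alpha(t_1)-D_\alpha(t_0)+d\int_{t_0}^{t_1}D_\alpha\le\frac bK\int_{t_0}^{t_1}(\xi-\tilde\xi).
\]
The right side tends to zero in probability by Lemma~\ref{lln}. Thus the limit $D$ satisfies $D'\le-dD$ almost everywhere on $\{D>0\}$. By symmetry $|D|'\le-d|D|$, which gives the variance bound.

(b), (c) Let $t_\alpha\to t$ and $M_\alpha\ge\mu$ on $[t_\alpha-\tau,t_\alpha]$. Apply the mirror image of Lemma~\ref{local}(b) with
$u=K[J\mu-cY_\alpha(t_\alpha-\tau)-cC_1Q\tau]$, lowered to $-c_0K$ if $|u|<c_0K$. Use Lemma~\ref{static}(a) and uniform integrability, and then let $c_0\downarrow0$. This gives
\begin{equation}
\liminf\E x_{t_\alpha}/K\ge\phi_*(J\mu-cY(t)).\label{key}
\end{equation}
Letting $\mu\uparrow M_*(t)$ proves the first inequality in (b), and its mirror image bounds $M^*$. The bounds on $Y'$ follow by averaging \eqref{y}. If (c) failed, the first time $t_\alpha\ge t_0+\tau$ with $\E x_{t_\alpha}\le K\mu$ would contradict \eqref{key}.
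\end{proof}

\begin{lemma}\label{compare}
Let $Y$ be deterministic. Let $t'_\alpha$ and $t_\alpha\ge t'_\alpha+K^{-2}$ stay in a compact set of interior times. Let $v_\alpha(t)$ be deterministic and uniformly bounded, with $JM_\alpha-cY\le v_\alpha-\varepsilon$ on $[t'_\alpha,t_\alpha]$ for a fixed $\varepsilon>0$. Let $\xi$ solve \eqref{xi} with input $Kv_\alpha$. If
\[
\sup_z\,[\PP(x>z)-\PP(\xi>z)]\le o(1)
\]
at time $t'_\alpha$, then the same holds throughout $[t'_\alpha,t_\alpha]$, and $\E x_{t_\alpha}\le\E\xi_{t_\alpha}+o(K)$.
\end{lemma}

\begin{proof}
With probability $1-o(1)$ we have $u_t\le Kv_\alpha(t)$ on the whole interval. The probability of $\{\xi_t>z\}$ is a nondecreasing function of the starting point, with values in $[0,1]$. Comparison now gives the first assertion.

Let $h(x)=\E[\xi_{t_\alpha}\mid\xi_{t_\alpha-K^{-2}}=x]$. This function is nondecreasing. Comparison with constant inputs and \eqref{relax} give $|h|\le CK$. Let $\mathcal E$ be the event that $|Y_\alpha-Y|<\varepsilon/(2c)$ at time $t_\alpha-\tau$. By Lemma~\ref{local}(a) and comparison,
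\[
\E[x_{t_\alpha};\mathcal E]\le\E[h(x_{t_\alpha-K^{-2}});\mathcal E]+o(1)\le\E\xi_{t_\alpha}+o(K).
\]
By Lemma~\ref{local}(b), $\E[x_{t_\alpha};\mathcal E^c]\le CK\,\E[Q^{2/3};\mathcal E^c]+o(1)=o(K)$.
\end{proof}

\section{STOCHASTIC BIFURCATION}

\subsection{The oscillating state}

In this subsection $\theta<\theta_c$ and $J<bc/d$. Put $\mu_0=M_+(0)/2$, so that $\phi(J\mu_0)>\mu_0$. The next two lemmas concern a deterministic limit $Y$ from Lemma~\ref{limit}.

\subsubsection{Motion along a branch}

\begin{lemma}\label{slow}
Suppose that $Y(t_0)<Y_*$ and $\liminf_{t\downarrow t_0}M_*(t)\ge M_+(Y(t_0))$. Then, after $t_0$ and until $Y$ reaches $Y_*$,
\[
M_+(Y)\le M_*\le M^*\le M_+(Y-0),\qquad Y'=bM_+(Y)-dY\ \ \text{a.e.}
\]
\end{lemma}

\begin{proof}
Fix $t>t_0$ with $\hat Y=\max_{[t_0,t]}Y<Y_*$. Let $\mu$ belong to the open set that defines $M_+(\hat Y)$ in \eqref{branch}. Then $\mu<M_+(Y(t_0))$, so $M_*>\mu$ just after $t_0$. Lemma~\ref{limit}(c) carries the bound $M_\alpha\ge\mu$ slightly beyond $t$. Hence $M_*(t)\ge M_+(\hat Y)$. By \eqref{speed}, $Y'$ is bounded below by a positive constant, so $\hat Y=Y(t)$.

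If $JM^*\le cY$, then $M^*<M_+(Y)$. Otherwise Lemma~\ref{limit}(b) shows that $M^*-c\varepsilon/J$ belongs to the set defining $M_+(Y-\varepsilon)$, for every $\varepsilon>0$. This proves the upper bound. The equation for $Y$ follows because $M_+$ has at most countably many jumps.
\end{proof}

\subsubsection{The jump between branches}

Lemma~\ref{limit} still allows $Y$ to remain near $Y_*$ while the mean field fluctuates on the time scale $K^{-2}$. Excluding this is the main step.

\begin{lemma}\label{jump}
If $Y(t_*)=Y_*$, then $\mu_f:=\limsup_{t\downarrow t_*}M^*(t)\le-M_+(-Y_*)$.
\end{lemma}

\begin{proof}
Suppose that $\hat Y\ge Y_*$ and $\mu\le\phi^*(v)$ with $v=J\mu-c\hat Y$. Then $J\phi^*(v)-v\ge c\hat Y$. If $v<0$, the shape of $H$ gives $\mu\le-M_+(-Y_*)\le-2\mu_0$. If $v\ge0$, then $\hat Y=Y_*$ and $\mu=\phi^*(v)$.

By Lemma~\ref{limit}(b), this alternative applies to $(\mu_f,Y_*)$. Assume, for a contradiction, that $v_f=J\mu_f-cY_*\ge0$. If $\theta>0$, then $v_f$ is a positive maximizer of $H$ on $[0,\infty)$. If $\theta=0$, then $v_f=0$ and $\mu_f=A$. In both cases
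\[
\gamma_0:=\mu_f-dY_*/b>0 .
\]

We have $Y\le Y_*$ just after $t_*$. Otherwise there would be times $t\downarrow t_*$ with $M^*(t)\le-2\mu_0$. The mirror image of Lemma~\ref{limit}(c) applies at level $-\mu_0$ while $Y\ge0$, and would give $\mu_f<0$.

Put $\bar v=v_f+\varepsilon_1$ if $\theta>0$, and $\bar v=1$ if $\theta=0$. Choose $\varepsilon_0$ so small that $Y\le Y_*$ and $JM^*-cY\le(v_f+\bar v)/2$ on $\mathcal I=(t_*,t_*+\varepsilon_0]$. The numbers $\varepsilon_1\in(0,1]$ and $\varepsilon_0$ will be fixed last. The constants in Steps 1 and 2 do not depend on them.

Write $\bar\nu=\nu_{K\bar v}$ and $p(z)=\bar\nu(x>z)$. Lemma~\ref{compare} and \eqref{relax} give
\begin{equation}
\PP(x_t>z)\le p(z)+o(1),\label{dom}
\end{equation}
uniformly in $z$ and in $t$ in compact subsets of $\mathcal I$. Fix any $t''\in(t_*,t_*+\varepsilon_0)$.

\medskip\noindent
{\bf Step 1: the law departs from $\bar\nu$.}
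Choose $t'\in(t_*,t'')$ so close to $t_*$ that $Y(t'')-Y(t')\le b\gamma_0(t''-t')/4$. By \eqref{y}, the time average of $x/K$ over $[t',t'']$ converges in probability to a number at most $\mu_f-3\gamma_0/4$.

Put $u=-(JR+cY_*+1)K$. With probability $1-o(1)$, $u_t\ge u$ on $[t',t'']$. Let $k(x)=x$ for $|x|\le B\ell$. On each tail $\pm x>B\ell$, let $k$ be the conditional mean of $x$ under $\nu_u$. Then $k$ is nondecreasing, $\nu_u(k)=\Phi(u)$, and $|k|\le C_BK$ by Lemma~\ref{static}(b).

Since $K\int_{B\ell}^\infty\sigma^{-2}\le CB^{1-2s}$, the ratio $\bar\nu/\nu_u$ varies by a factor $1+O(B^{1-2s})$ on each tail. Fix $B$ so large that
\[
\bar\nu(k)\ge\Phi(K\bar v)-\gamma_0K/4\ge(\mu_f-\gamma_0/4-o(1))K .
\]

Define $\psi$ by \eqref{g} with $\id-k$ in place of $k$. The covariance there vanishes for $|z|\le B\ell$ and is nonnegative on the tails. It is at most the covariance for $\id$, because $k$ is nondecreasing. So $\psi$ obeys the bounds of Lemma~\ref{poisson}, and \eqref{ito} gives
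\[
\int_{t'}^{t''}k(x_t)\dd t\le\int_{t'}^{t''}x_t\dd t+o(K)\quad\text{in probability}.
\]
As $k/K$ is bounded, there is $t_\alpha\in[t',t'']$ with $\bar\nu(k)-\E k(x_{t_\alpha})\ge\gamma_0K/4$. Integration by parts gives a fixed $\delta>0$ such that
\begin{equation}
\sup_z\,[p(z)-\PP(x_{t_\alpha}>z)]>\delta.\label{deficit}
\end{equation}

\medskip\noindent
{\bf Step 2: the mean is lowered on a whole interval.}
Let $P_t$ be the semigroup for the input $K\bar v$, and let $\rho$ be the law with tail $\min(p(z),\PP(x_{t_\alpha}>z))$. The function $D(t,z)=p(z)-\rho P_t(x>z)$ is nonnegative. Tail functions solve $\partial_tD=\frac12(\sigma\partial_z)^2D-(f+K\bar v)\partial_zD$. With $p$ as coordinate, this becomes
\[
\partial_tD=\tfrac12q_{K\bar v}^2\,\partial_p^2D .
\]
By Lemma~\ref{static}(b), this equation is uniformly parabolic in the time $K^2t$, on compact subsets of $0<p<1$. By \eqref{deficit} and the monotonicity of tails, $D(0,\cdot)\ge\delta/2$ on a $p$-interval of length $\delta/4$ inside $[\delta/2,1-\delta/4]$.

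We use the growth theorem of Krylov and Safonov \cite{KS} in the following form. A nonnegative solution of a uniformly parabolic equation that is initially at least $\delta/2$ on an interval of given length is bounded below on interior compact sets at positive times. The positive lower bound depends only on these data and on the ellipticity constants. Thus, for every $B'$,
\begin{equation}
D\ge1/C_{B'}\quad\text{for }\tfrac14\le p\le\tfrac34,\quad 1\le K^2t\le B'.\label{harnack}
\end{equation}

Let $z_1<z_2$ be the lower and upper quartiles of $\bar\nu$, and put $h_t=P_t\id$. Let $\bar\psi$ be the function of Lemma~\ref{poisson} for $k=\id$ and input $K\bar v$. By \eqref{g}, \eqref{cov} and Lemma~\ref{static}(b),
\[
\int_0^\infty[h_t(z_2)-h_t(z_1)]\dd t=\bar\psi(z_2)-\bar\psi(z_1)
=\int_{1/4}^{3/4}\frac{2\Cov_{\bar\nu}(x,1_{x>z})}{q_{K\bar v}^2}\dd p\ge\frac1{CK}.
\]
By \eqref{relax}, the times $t>B_1K^{-2}$ contribute at most half of this lower bound when $B_1$ is large. Hence $h_{t_1}(z_2)-h_{t_1}(z_1)\ge K/C$ for some $t_1\le B_1K^{-2}$. For $t\ge t_1$ we have
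\[
\Phi(K\bar v)-\rho(h_t)=\int D(t-t_1,z)\,\dd h_{t_1}(z).
\]
Combine this with \eqref{harnack}, \eqref{dom} and Lemma~\ref{compare}. For every $B_2\ge1$ we obtain $\delta'>0$ such that
\begin{equation}
M_\alpha\le\phi(\bar v)-\delta'\quad\text{on }\
\mathcal W=t_\alpha+K^{-2}[B_1+1,\,B_1+1+B_2].\label{window}
\end{equation}

\medskip\noindent
{\bf Step 3: the mean does not recover when $\theta>0$.}
Let $0<\gamma\le1$. Let $r_2$ and $r_1$ be the densities of $\bar\nu$ and $\nu_{K(\bar v-\gamma)}$ with respect to $\nu'=\nu_{K(\bar v-2\gamma)}$. They are proportional to $\ee^{4\gamma KS}$ and $\ee^{2\gamma KS}$. Since $0<\theta<\infty$, we have $K|S|\le C$ and $KS(\ell)\ge1/C$. With Lemma~\ref{static}(b), this gives
\[
\osc r_2\le C\gamma,\qquad\nu'(|r_1-1|)\ge\gamma/C .
\]
Run \eqref{xi} from $\bar\nu$ with input $K(\bar v-2\gamma)$ for a time $B_2K^{-2}$. By reversibility and \eqref{relax}, the resulting density with respect to $\nu'$ is nondecreasing and has oscillation at most $C\gamma/B_2$. By \eqref{cov}, the resulting law is stochastically smaller than $\nu_{K(\bar v-\gamma)}$ once $B_2$ is large. This choice of $B_2$ is \emph{independent of $\gamma$}.

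Fix this $B_2$ and the corresponding $\delta'$. Since $H$ is analytic and nonconstant, we can choose $\gamma\le\min(1,J\delta'/4,v_f/2)$ and $\varepsilon\in(0,\gamma)$ with $H(v_f-\gamma)\le cY_*-4\varepsilon$. Now take $\varepsilon_1\le\gamma/2$ and then $\varepsilon_0$ small. By \eqref{window} we obtain
\[
JM_\alpha-cY\le\bar v-3\gamma\ \text{ on }\mathcal W,\qquad
H(\bar v-\gamma)-cY\le-2\varepsilon\ \text{ on }\mathcal I .
\]

Suppose that $JM_\alpha-cY$ reaches $\bar v-\gamma-\varepsilon$ in $\mathcal I$ after $\mathcal W$, and let $\hat t$ be the first such time. Start $\xi$ from $\bar\nu$ at the beginning of $\mathcal W$. Give it the input $K(\bar v-2\gamma)$ on $\mathcal W$ and $K(\bar v-\gamma)$ afterwards. After $\mathcal W$ its law stays below $\nu_{K(\bar v-\gamma)}$. So Lemma~\ref{compare} gives $M_\alpha(\hat t)\le\phi(\bar v-\gamma)+o(1)$, and
\[
(JM_\alpha-cY)(\hat t)\le\bar v-\gamma-2\varepsilon+o(1).
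\]
This contradicts the definition of $\hat t$.

\medskip\noindent
{\bf Step 4: the mean does not recover when $\theta=0$.}
Under an input $-\gamma K$ with $0<\gamma\le1$, \eqref{relax} gives $\E\xi_t/K\le-A+C/B_2^2+o(1)$ for $t\ge B_2K^{-2}$. Here $C$ is independent of $\gamma$. Fix $B_2$ with $C/B_2^2<A/2$, then $\delta'$, and put $\gamma=\min(1,J\delta'/4,cY_*/4)$.

For small $\varepsilon_0$, \eqref{window} gives $JM_\alpha-cY\le-3\gamma$ on $\mathcal W$, and $cY>2\gamma$ on $\mathcal I$. Suppose that $JM_\alpha-cY$ later reaches $-2\gamma$ in $\mathcal I$. At the first such time, Lemma~\ref{compare} with input $-\gamma K$ gives $M_\alpha<0$, which is impossible.

\medskip
In both cases $JM^*-cY\le v_f-\gamma/2$ on $(t'',t_*+\varepsilon_0)$. Neither $\gamma$ nor $\varepsilon_0$ depends on $t''$. Letting $t''\downarrow t_*$ contradicts the definition of $v_f$.
\end{proof}

\subsubsection{Periodic solutions}

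Fix a large $R\ge\max(R_0,\mu_0)$. Let $\mathcal C_\eta$ be the set of pairs consisting of an initial law and a continuous clamp $m$ on $[0,\tau]$, such that
\[
V\le L^{36},\quad\E Y_\alpha(0)=0,\quad\|Y_\alpha(0)\|_2\le\eta,\quad
\|Y_\alpha(0)\|_4\le R,\quad\mu_0\le m/K\le R .
\]
By Lemma~\ref{local}(a) and \eqref{apriori}, the corresponding solutions satisfy $\max(|M_\alpha|,\|Y_\alpha\|_4)\le2R$ for all time. Iterating \eqref{apriori} gives $\|Y_\alpha(t)\|_4\le\ee^{-dt}R+CR^{1/3}$ for $t\ge\tau$. We take $R$ so large that
\begin{equation}
|M_\alpha(t)|<R,\qquad\|Y_\alpha(t)\|_4<R\qquad(t\ge T/2).\label{return}
\end{equation}

\begin{proposition}\label{cycle}
For data in $\mathcal C_{\eta_\alpha}$ with $\eta_\alpha\to0$, we have $\E Y_\alpha\to\mathcal Y$ locally uniformly. Moreover $M_\alpha(t)\to\mathcal M(t)$ at all continuity points $t>0$, and $M_*\ge\mathcal M$ at positive times inside the rising half periods.
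\end{proposition}

\begin{proof}
By Lemma~\ref{limit}(a), every limit $Y$ is deterministic, with $Y(0)=0$. By part (c), $M_*\ge\mu_0$ for small $t>0$. There $v=JM_*-cY$ satisfies $v\ge v_0/3$, and $H(v)\le cY$ by part (b). Since $H>0$ on $(0,v_0)$, we get $\liminf_{t\downarrow0}M_*(t)\ge M_+(0)$.

Lemma~\ref{slow} now applies until $Y=Y_*$. At that time Lemma~\ref{jump} supplies the hypothesis of the mirror image of Lemma~\ref{slow}. Repeating this argument identifies every subsequential limit with the limit cycle.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}{\rm(i), (ii)}]
Choose $\delta\in(0,T/4)$ so that $\mathcal M\ge3\mu_0/2$ and $d|\mathcal Y|\le b\mu_0/2$ on $[T-2\delta,T+2\delta]$. There is a fixed $\eta>0$ such that, for large $\alpha$, all data in $\mathcal C_\eta$ have the following two properties. First, $M_\alpha>\mu_0$ on this interval. Second, on $[T-\delta,T+\delta]$ the function $\E Y_\alpha$ has a positive derivative and changes sign. Indeed, counterexamples with $\eta\to0$ and $\alpha\to\infty$ would contradict Proposition~\ref{cycle}.

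Let $T'$ be the zero of $\E Y_\alpha$ in $[T-\delta,T+\delta]$. Lemma~\ref{limit}(a) and the $L^4$ bound give
\begin{equation}
\|Y_\alpha(T')\|_2\le\ee^{-dT/2}\|Y_\alpha(0)\|_2+o(1),\label{spread}
\end{equation}
uniformly on $\mathcal C_\eta$. Send each datum to the pair formed by the law at $T'$ and the function $m(T'+\cdot)$ on $[0,\tau]$. By \eqref{V}, \eqref{return} and \eqref{spread}, this maps the closed convex set $\mathcal C_\eta$ into itself.

Give laws the weak topology and clamps the uniform topology. The map is continuous because the crossing at $T'$ is transversal. Its image is relatively compact by \eqref{adm}, since $\E x_t$ is Lipschitz with a constant depending only on $\alpha$. The Schauder-Tychonoff theorem gives a fixed point.

At the fixed point, the initial law and the field on $[T',T'+\tau]$ repeat those on $[0,\tau]$. Hence so does $\E x_t$, and the clamp equals the true mean. We have found a periodic solution of \eqref{x}--\eqref{y}. By \eqref{spread} it has $\|Y_\alpha(0)\|_2\to0$, so Proposition~\ref{cycle} proves (i).

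Every solution from $\mathcal C_\eta$ returns to $\mathcal C_\eta$ at successive times $t_j$. By \eqref{spread}, $\limsup_j\|Y_\alpha(t_j)\|_2=o(1)$ uniformly. Proposition~\ref{cycle} then gives the estimate in (ii). On the periodic solution all inequalities defining $\mathcal C_\eta$ are strict. By continuous dependence, nearby solutions enter $\mathcal C_\eta$.

Finally, the state $x=y=0$ with the clamp $m=\mu_0K$ belongs to $\mathcal C_\eta$. The clamp amounts to the external input $J(\mu_0K-\E x_t)$ on $[0,\tau]$. By Lemma~\ref{local}(a), its $L^1$ norm is at most $CK\tau=CK^{-1/4}$.
\end{proof}

\subsection{The non-oscillating state}

\begin{proof}[Proof of Theorem~\ref{main}{\rm(iii)}]
Now $J\phi'(0)<1$, and $H$ is continuous and strictly decreasing on $\R$. Choose any solution for each $\alpha$, and put $r=1+\limsup_{t\to\infty}|m(t)|$.

We first show that $r=o(K)$. By \eqref{absorb}, Lemma~\ref{limit} applies to sufficiently late time shifts and gives a limit on $\R$. Its variance is bounded and contracts, so $Y$ is deterministic. Part (b) gives
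\[
H(JM^*-cY)\ge cY\ge H(JM_*-cY).
\]
Hence $M^*=M_*=\phi(v)$ with $H(v)=cY$, and so $M^*Y\le0$. Then $(Y^2)'\le-2dY^2$ on $\R$. As $Y$ is bounded, $Y=M^*=M_*=0$. This proves $r=o(K)$.

Next we bound $y$ without rescaling. Take $\psi$ from Lemma~\ref{poisson} with $k=\id$ and $u=Jr$, normalized by $\sup\psi=0$. Put $z=y+b\psi(x)$. At late times, $z>0$ implies $y\ge z$ and $u_t\le u$. By \eqref{ito},
\[
\frac{\dd}{\dd t}\E z_+^2\le2\E[z_+(b\Phi(u)+e-d\,z)]+C .
\]
Lemma~\ref{static}(c) gives $|\Phi(u)|\le Cr$. Together with the mirror image, this shows that $\|y_t\|_2\le Cr$ at late times.

Write $\bar y=\E y$. Apply Lemma~\ref{local}(b) with equality in the condition on $u$, and then Lemma~\ref{static}(c). The error $\E u^2/K\le Cr^2/K$ is $o(r)$, and $|\bar y'|\le Cr$. Hence, at late times,
\[
m(t)\le\Phi(0)+\chi_\alpha\Big[J\sup_{[t-\tau,t]}m-c\bar y(t)\Big]+o(r).
\]
The reverse inequality holds with the infimum. Since $0\le J\chi_\alpha\to J\phi'(0)<1$, it follows that
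\[
\limsup_{t\to\infty}\Big|m(t)-\frac{\Phi(0)-c\chi_\alpha\bar y(t)}{1-J\chi_\alpha}\Big|=o(r).
\]
Up to an error $o(r)$, the equation $\bar y'=bm-d\bar y+e$ is thus linear, with decay rate at least $d$. Therefore $\limsup_t|m(t)-m_\alpha|=o(r)$, where
\[
m_\alpha=\frac{\Phi(0)-\chi_\alpha ce/d}{1-J\chi_\alpha+\chi_\alpha bc/d}=O(1).
\]
This gives $r\le C+o(r)$. So $r$ is bounded and the error is $o(1)$. The solutions were arbitrary, so the estimate is uniform.
\end{proof}

\section{DISCUSSION}

For $G(x)=x$ and $\beta=0$, the limiting mean field is a square wave. Its height and period are
\[
\frac14\sqrt{\frac\pi a}\;\frac{\alpha}{\ln\alpha},\qquad
T=\frac2d\ln\frac{bc+dJ}{bc-dJ}.
\]
Neither depends on $a_1$, $a_2$, $e$ or $I$. In particular the noiseless element may be globally stable. The values $a=0.5$, $b=0.015$, $c=1$, $d=0.003$ and $J=1$ of \cite{H} satisfy $J<bc/d=5$. They give $T\approx270$ and $\beta_c\approx1.97/\ln\alpha$. These are asymptotic values and are not predictions for the small $\alpha$ simulated in \cite{H}.

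The mechanism can be read from \eqref{nu}. For $s=1$ and $\theta>0$, $\ln|x|$ is almost uniformly distributed between $\ln(\beta/\alpha)$ and $\ln\alpha$. The input selects the sign of $x$ near the origin, where the noise is weak. The multiplicative noise then amplifies this sign to excursions of size $\alpha$. Additive noise blurs the selection, and $\beta_c$ is the level at which the gain of this loop equals one.

The index $s=1$ is critical. For $1/2<s\le1$ and fixed $\beta>0$, sufficiently strong multiplicative noise gives the NONOSC state, in line with the reentrance found in \cite{GO,Kawai}. For $s=1$ and small $\beta$, however, the OSC state lasts up to $\ln\alpha=(1-\varepsilon)\theta_c/\beta$. For $1<s<2$ and fixed $0<\beta<\theta_c$, it exists for all large $\alpha$. Both statements on the OSC state assume $J<bc/d$.

The closest earlier picture is that of Kawai {\it et al.} \cite{Kawai}. For a different element, with $G(x)=1+x^2$ and slow recovery, they drew a nullcline from the stationary law at frozen $y$ and observed relaxation oscillations along it in simulations. The curve \eqref{branch} is a nullcline of that kind. Here the separation of time scales comes from the noise itself, and the motion along the curve and the jumps are proved. The use of the Schauder-Tychonoff theorem for periodic mean-field laws follows Scheutzow \cite{S}. Lu\c con and Poquet \cite{LP2} obtain exponential orbital stability in their regime, which is stronger than the attraction in Theorem~\ref{main}(ii).

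\section{CONCLUSION}

For the infinite FN ensemble with $0<J<bc/d$ and bounded $\beta$, we have proved the following as $\alpha\to\infty$.

\noindent
(a) The noise $G(x)=x$ sustains a collective oscillation of diverging amplitude, while strong additive noise suppresses it. The contrast suggested in \cite{H} therefore holds for the full FPE at strong noise.

\noindent
(b) When both noises are present, the transition line is asymptotically $\beta_c=\theta_c\beta_*$, with $\theta_c$ given by \eqref{tc}. It is a negative power of $\alpha$ for $1/2<s<1$, is proportional to $1/\ln\alpha$ for $s=1$, and is constant for $1<s<2$.

The method has limits. It does not give uniqueness or exact asymptotic stability of the periodic solution at fixed $\alpha$. In the NONOSC state it does not exclude oscillations of vanishing amplitude. Finite ensembles, the range $J\ge bc/d$ below the line, and the case $\beta/\beta_c\to0$ with $s\ne1$ are not covered. Its advantage is that it needs no closure, no strong coupling and no small recovery rate.

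\section*{Appendix A: Stationary response}

We prove Lemma~\ref{static}. By reflection, assume $u=Kv\ge0$. Put $U(x)=2a\int_0^xz^3\sigma^{-2}\dd z$. Since $\alpha L^s=L^2$,
\[
U(Lz)\to\frac{a|z|^{4-2s}}{2-s},\qquad
C^{-1}|z|^{4-2s}-C\le U(Lz)\le C|z|^{4-2s}.
\]
Direct integration, with $\beta$ bounded, gives
\begin{equation}
\int\frac{|x|\ee^{-U/2}}{\sigma}\le C,\quad
\int_{B\ell}^L\frac1\sigma\ge\frac1{C_BK},\quad
\int_{|x|>\ell}\frac{\ee^{-U/2}}\sigma\le\frac CK,\quad
\int_{|x|>\ell}\frac1{\sigma^2}\le\frac CK .\label{ints}
\end{equation}
If $\theta>0$, the last two integrals may include $|x|\le\ell$. For $s=0$ the last integral is restricted to $|x|\le L$.

Let $s\neq0$. Put $\tilde u(z)=u+(f(z)+az^3)1_{|z|\le1}=u+O(1)$ and $\Lambda(x)=\exp(-2\int_x^\infty\tilde u/\sigma^2)$. The remaining part of $f+az^3$ is $O(z^2)$ on $|z|\ge1$. We have $\int_1^Kz^2\sigma^{-2}\le C/K$, and $z^2\le|z|^3/K$ for $|z|\ge K$. Thus
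\begin{equation}
q_u=Z^{-1}\Lambda\exp\big[-U+O((1+U)/K)\big],\label{q}
\end{equation}
where $Z$ normalizes $q_u/\sigma$. For $s=0$, the substitution $x=Lz$ gives \eqref{q} with $\Lambda=1$, for all $|u|\le L^2$.

\medskip\noindent
{\bf Bounds.}
For regular $u$ we have $\Lambda\le C$, so $\nu_u(|x|)\le C/Z$. We also have $\Lambda\ge1/C$ on the following intervals: $[L/2,L]$ if $s<1$; $[1,L]$ if $s=1$; and $[\ell_v,2\ell_v]\subset[0,L]$ if $s>1$, where $\ell_v=\ell(1+v)^{1/(2s-1)}$. Integration over them gives $KZ\ge1/C$ for $s\le1$, and $KZ\ge C^{-1}(1+v)^{-(s-1)/(2s-1)}$ for $s>1$. Since $(s-1)/(2s-1)<1/3$, we obtain $\nu_u(|x|)\le CKw$, with $C$ independent of $c_0$.

Let $v\le R$. If $\theta>0$, then $1/C\le\Lambda\le C$ everywhere, and $Z\le C/K$ by \eqref{ints}. If $\theta=0$, then $\Lambda$ is increasing, $\Lambda(\ell)\ge1/C$ and $\Lambda(-\ell)\to0$. Moreover
\begin{equation}
\int_{-\ell}^\ell\frac\Lambda\sigma=\int_{-\ell}^\ell\frac{\sigma\Lambda'}{2\tilde u}\le\frac{C\sigma(\ell)}u=o(1/K).\label{inner}
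\end{equation}
So again $Z\le C/K$, and $\nu_u(x<\ell)\to0$.

These facts give part (b). On each tail $\pm x>B\ell$, the function $\Lambda$ varies by a bounded factor, so \eqref{ints} bounds the conditional means. For $\theta>0$ it also bounds the masses of $\pm x>\ell$ from below. The quantiles between $\eta$ and $1-\eta$ lie in $|x|\le C_\eta L$, and lie above $\ell$ if $\theta=0$. Hence \eqref{q} gives the bounds on $q_u$. Finally $|\Phi|\le C'L$ for some $C'\ge1$, and $[2C'L,3C'L]$ contributes at least $K/C$ to $\nu_u(|x-\Phi|)$.

\medskip\noindent
{\bf Limits.}
Fix $v$, and read $\omega=0$ if $\theta=\infty$. For $z>0$ we have $\Lambda(Lz)\to1$ and $\Lambda(-Lz)\to\ee^{-2\omega}$. Dominated convergence gives
\[
Z\,\Phi(Kv)\to(1-\ee^{-2\omega})\int_0^\infty z^{1-s}\ee^{-az^{4-2s}/(2-s)}\dd z=n(1-\ee^{-2\omega}).
\]
For $s<1$, the same substitution gives
$KZ\to(1+\ee^{-2\omega})\int_0^\infty z^{-s}\ee^{-az^{4-2s}/(2-s)}\dd z$.

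For $s=1$, consider $1/K\le\pm x\le K$. There $\sigma\sim\alpha|x|$ and $U\to0$, while $\Lambda\to1$ or $\ee^{-2\omega}$, all uniformly. The rest of the line contributes $O(\ln\ln\alpha/\alpha)+o(1/K)$ to $Z$; for $\theta=0$ this uses \eqref{inner}. Hence $KZ\to2(1+\ee^{-2\omega})$.

For $s>1$, the substitution $x=\ell z$ gives
\[
KZ\to\ee^{-\omega}\int_\R(|z|^{2s}+\theta^2)^{-1/2}\cosh(2vS_\theta)\,\dd z .
\]
These limits prove $\Phi(Kv)/K\to\phi(v)$.

The strict decrease of $\phi(v)/v$ is clear for $s\le1$. For $s>1$, note that $\sinh\omega=v\int\cosh(2vS_\theta)S_\theta'\,\dd z$. So $2nv/\phi(v)$ is the mean of $(|z|^{2s}+\theta^2)^{1/2}$ under the law proportional to $\cosh(2vS_\theta)S_\theta'\,\dd z$. For $v'>v$, the ratio $\cosh(2v'S_\theta)/\cosh(2vS_\theta)$ increases strictly with $|z|$. Hence this mean increases strictly with $v$. The bound $\phi(v)\le C(1+v)^{1/3}$ gives $\phi(v)/v\to0$.

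\medskip\noindent
{\bf Linear response.}
Let $\theta>0$. At $u=0$ we have $\Lambda=1+O(1/K)$, and $U$ and $\sigma$ are even. So \eqref{q} gives $Z\Phi(0)=O(1/K)$, that is, $\Phi(0)=O(1)$.

The derivative $\Phi''(u)$ is the joint cumulant of $x,2S,2S$ under $\nu_u$. For $s\ne0$ we have $|S|\le C/K$, so $|\Phi''|\le C/K$ on $|u|\le K$. For $s=0$ we have $S=x/\sigma^2$ and $\Phi''=O(L^{-5})$. This gives the quadratic bound on $|u|\le K$. Together with $\Phi(Kv)/K\to\phi(v)$, it gives $\chi_\alpha\to\phi'(0)$. For $|u|\ge K$ the quadratic bound follows from (a). \qed

\section*{Appendix B: Relaxation of one element}

\begin{proof}[Proof of Lemma~\ref{poisson}]
Assume $u\ge0$ by reflection. Write $g=\sigma\psi'$, $q=q_u$ and $\bar k=\nu_u(k)$. Then $g\ge0$ and $|\bar k|\le CKw$. Differentiating \eqref{g} gives
\begin{equation}
g'=2(\bar k-k)/\sigma-2(f+u)g/\sigma^2,\label{ode}
\end{equation}
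which is the equation $\mathcal L_u\psi=\bar k-k$.

For $z\ge L$ we have $f+u\le-az^3/2$, so $\nu_u\le-\sigma q'/(az^3)$. Also $|k-\bar k|\le Cwz$, and $\sigma/z^2$ is decreasing. Hence, for $x\ge L$,
\[
g(x)=\frac2{q(x)}\int_x^\infty(k-\bar k)\nu_u\le\frac{Cw\,\sigma(x)}{x^2}\le Cw .
\]
The same holds for $x\le-L$. These two regions contribute at most $Cw/L$ to $\osc\psi$.

On $[-L,L]$, \eqref{ode} gives
\[
g'\le Cw(K+|x|)/\sigma+C(1+|x|^3)g/\sigma^2 .
\]
If $\theta>0$, the integrals of $(K+|x|)/\sigma$ and $(1+|x|^3)/\sigma^2$ over $[-L,L]$ are bounded. Gronwall's inequality gives $g\le Cw$, and then \eqref{ints} gives $\osc\psi\le Cw/K$.

If $\theta=0$, then $s=1$. Put $\ell_0=c_0\ell/2$. For large $\alpha$, the same two integrals over $\ell_0\le|x|\le L$ are bounded independently of $c_0$. On $|x|\le\ell_0$ we use
\[
\tfrac12\sigma^2\psi''+(f+u+\alpha^2x/2)\psi'=\bar k-k\le CKw .
\]
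The coefficient of $\psi'$ is at least $c_0K/2$. Therefore $\psi'\le\max(\psi'(-\ell_0),Cw/c_0)$ on this interval. As $\sigma(\ell_0)\to0$, this is at most $Cw/\sigma(\ell_0)$. So $g\le Cw$ there, and the interval contributes at most $Cw/\alpha$ to $\osc\psi$. Gronwall's inequality covers the two remaining intervals.

By comparison, $P_t$ preserves monotonicity. The identity $\int_0^t(P_rk-\bar k)\dd r=\psi-P_t\psi$ therefore gives $\int_0^t\osc P_rk\,\dd r\le\osc\psi$. The integrand is nonincreasing, so $\osc P_tk\le Cw/(Kt)$. Taking $k$ to be $K$ times a step function, and superposing steps, gives the first bound in \eqref{relax}. Applying that bound at time $t/2$ to $h=P_{t/2}\id$ gives the second.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lln}]
We may take $R\ge1$. Use \eqref{ito} with $u=\pm RK$, as in Lemma~\ref{local}(a). For every initial point this gives
\begin{equation}
\E\int_0^t|\xi_r|\dd r\le C(Kt+1/K).\label{abs}
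\end{equation}
Let $h_{r,t}(x)=\E[\xi_t\mid\xi_r=x]$, and let $\Gamma=\sup_{r\le1}\int_r^1\osc h_{r,t}\,\dd t$. The means of $\int_0^t\xi$ and $\int_0^t\xi'$ differ by at most $\Gamma$. By the Markov property,
\[
\Var\int_0^t\xi\le2\Gamma\int_0^t\E|\xi_r-\E\xi_r|\dd r\le CK\Gamma .
\]
It remains to show that $\Gamma=o(K)$.

Let $\theta>0$. Compare with the inputs $\pm RK$, and use \eqref{relax} and Lemma~\ref{static}(b). After a time $1/K$, from any initial point, the mean is at most $CK$ in absolute value and each sign has probability at least $1/C$. Each further step of length $1/K$ thus multiplies the oscillation of a step function, and hence of any bounded monotone function, by at most $1-1/C$. Summing the geometric series and using \eqref{abs} for the first step gives $\Gamma\le C$.

Let $\theta=0$, so that $s=1$. Realize the noise as $\alpha\xi\circ\dd W+\beta\,\dd W'$, and drive two solutions with the same pair $W,W'$. Their difference $\zeta>0$ satisfies
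\[
\dd\zeta\le(C\zeta-a\zeta^3/8)\dd t+\alpha\zeta\circ\dd W ,
\]
whatever the input. With $\Xi_t=Ct+\alpha W_t$, solving this Bernoulli inequality gives
\[
\zeta_t^2\le\frac4a\,\frac{\ee^{2\Xi_t}}{\int_0^t\ee^{2\Xi_r}\dd r},\qquad
\int_\varepsilon^1\zeta_t^2\dd t\le C\Big(1+\ln\frac1\varepsilon+\alpha\sup_{t\le1}|W_t|\Big).
\]
Together with \eqref{abs}, this yields $\Gamma\le CK\varepsilon+C_\varepsilon\sqrt\alpha$ for every $\varepsilon>0$. Since $K=\alpha/\ln\alpha$, we have $\Gamma=o(K)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{F} R. FitzHugh, Biophys. J. {\bf 1}, 445 (1961).
\bibitem{N} J. Nagumo, S. Arimoto and S. Yoshizawa, Proc. IRE {\bf 50}, 2061 (1962).
\bibitem{Zaks} M. A. Zaks, X. Sailer, L. Schimansky-Geier and A. B. Neiman, Chaos {\bf 15}, 026117 (2005).
\bibitem{H} H. Hasegawa, {\it Stochastic bifurcation in FitzHugh-Nagumo ensembles subjected to additive and/or multiplicative noises}, arXiv:cond-mat/0610028.
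\bibitem{VPT} C. Van den Broeck, J. M. R. Parrondo and R. Toral, Phys. Rev. Lett. {\bf 73}, 3395 (1994).
\bibitem{GO} J. Garc\'{\i}a-Ojalvo, J. M. R. Parrondo, J. M. Sancho and C. Van den Broeck, Phys. Rev. E {\bf 54}, 6918 (1996).
\bibitem{Kawai} R. Kawai, X. Sailer, L. Schimansky-Geier and C. Van den Broeck, {\it Macroscopic limit cycle via pure noise-induced phase transition}, arXiv:cond-mat/0312688.
\bibitem{MQT} S. Mischler, C. Qui\~ninao and J. Touboul, {\it On a kinetic FitzHugh-Nagumo model of neuronal network}, arXiv:1503.00492.
\bibitem{QT} C. Qui\~ninao and J. D. Touboul, {\it Clamping and synchronization in the strongly coupled FitzHugh-Nagumo model}, arXiv:1804.06758.
\bibitem{LP1} E. Lu\c con and C. Poquet, Commun. Math. Phys. {\bf 373}, 907 (2020).
\bibitem{LP2} E. Lu\c con and C. Poquet, Ann. Appl. Probab. {\bf 31}, 561 (2021).
\bibitem{PV} E. Pardoux and A. Yu. Veretennikov, Ann. Probab. {\bf 29}, 1061 (2001).
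\bibitem{BP} G. Barles and B. Perthame, RAIRO Mod\'el. Math. Anal. Num\'er. {\bf 21}, 557 (1987).
\bibitem{KS} N. V. Krylov and M. V. Safonov, Math. USSR Izv. {\bf 16}, 151 (1981).
\bibitem{S} M. Scheutzow, Probab. Theory Relat. Fields {\bf 72}, 425 (1986).
\end{thebibliography}

\end{document}
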